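# Exactly valid small p-values for Conditional Permutation and Randomisation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual resampling test of conditional independence cannot reject at level $\alpha$ with fewer than about $1/\alpha$ resamples. Cheaper substitutes, such as the chi-square test with estimated degrees of freedom, have no finite-sample validity. For the Conditional Permutation and Conditional Randomisation schemes we construct a p-value that is valid for every statistic, sample size and computational budget. We prove its accuracy for $L$-stable statistics, whose leave-one-out differences and summed leave-two-out interactions are bounded by $L$. The number of evaluations is polynomial in the sample size $n$, in $\log(1/\alpha)$ and in $1/\varepsilon$. With probability $1-\varepsilon$ the relative error is at most $\varepsilon$, for every sample whose statistic lies at least $s=O(L\log(1/\alpha))$ below the exact upper $\alpha$-quantile. On the remaining samples at most a shift of the statistic by $s$ is lost. Over the class of stable statistics this shift is optimal up to a constant, unless $\alpha^{-2/5}$ evaluations are made. Conditional Mutual Information is stable on every $I\times J\times K$ table, however sparse. For it, the cost of polylogarithmically many resamples gives a shift of $\varepsilon\sqrt{IJK}+O(\log(1/\alpha)\log^2 n)$ for fixed $\varepsilon$.

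## 1 Introduction

Feature selection and structure learning algorithms test a hypothesis $X\perp\!\!\!\perp Y\mid Z$ for many triples of variables. Each test has to be cheap, and a correction for multiplicity makes its level $\alpha$ small. Two resampling schemes give valid tests in finite samples. Conditional Permutation (CP) permutes the values of $X$ within the strata of $Z$ [1, 2]. Conditional Randomisation (CR) redraws them from a known $P_{X|Z}$ [3]. In both, the p-value based on $B$ resamples is at least $1/(B+1)$, so small levels are expensive.

Łazęcka, Kołodziejek and Mielniczuk [1], following [2], keep $B=50$ and use the resamples to estimate the degrees of freedom of a chi-square law for the empirical Conditional Mutual Information ($CMI$). They support this with a limit theorem for fixed alphabets and with simulations at level 0.05. Such a test need not hold its level (see Remark 2). This raises the question whether one test can be exactly valid, nearly as powerful as the test that uses all resamples, and much cheaper than $1/\alpha$.

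Earlier methods address parts of this question.

- Tests with random or sequentially stopped permutations are valid, but retain the resolution limit [4, 5].
- Tail extrapolation, partitioning of the permutations and multilevel splitting estimate small p-values without a finite-sample guarantee of the level [6, 7, 8].
- Exact algorithms are tailored to particular statistics, see e.g. [9].
- The closest work is that of Harrison [10]. He showed that importance sampling gives a valid p-value when the weight of the observed sample is included. The power then depends on the proposal distribution, which the user must supply.

We know of no general construction with a guarantee on both power and cost. The contributions of the paper are the following: we (i) define a p-value that is valid for any statistic under CP and CR, with no assumption on the mixing of the Markov chains involved; (ii) prove that for stable statistics it approximates the exact p-value on every sample, up to a shift that matters only near the end of the prescribed range, at a cost polynomial in $n$ and $\log(1/\alpha)$; (iii) show that the order of this shift is optimal; (iv) obtain a test of nearly linear cost for $CMI$, with no condition on the cell counts.

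The construction in (i) combines Harrison's inequality with annealed importance sampling [11], its reversal [12], and the serial device of Besag and Clifford [13]. The main work is in (ii). As a by-product we obtain a sampler for weak exponential tilts of the stratified permutation distribution that needs a nearly linear number of moves. It rests on representing CP as a randomisation of independent bits.

## 2 Preliminaries

We observe $(X_i,Y_i,Z_i)_{i=1}^n$, $n\ge2$, where $X$ takes finitely many values. The $Y_i$ and $Z_i$ are held fixed, and $n(z)$, $n(x,z)$, $n(y,z)$ denote the usual counts. Let $\pi$ be the law of the resampled vector $\mathbf x=(x_1,\dots,x_n)$.

- Under CR, $\pi$ is the product of the laws $P_{X|Z=Z_i}$.
- Under CP, $\pi$ is uniform on the rearrangements of $\mathbf X=(X_1,\dots,X_n)$ within strata.

Let $\mathcal F$ be generated by $(Y_i,Z_i)_{i=1}^n$ and, under CP, also by the counts $n(x,z)$. Under $H_0: X\perp\!\!\!\perp Y\mid Z$, the vector $\mathbf X$ has law $\pi$ given $\mathcal F$.

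A statistic is a function $T(\mathbf x)$, which may also depend on $\mathcal F$. Put
$$T_{obs}=T(\mathbf X),\qquad p(t)=\pi(T\ge t),\qquad q_\alpha=\max\{t:p(t)\ge\alpha\}.$$
The *exact p-value* is $p(T_{obs})$. The letter $C$ denotes universal constants, which may change between occurrences.

We assume that $T$ is also defined on subsamples $\mathbf x^{-S}$, obtained by deleting a set $S$ of at most four observations. Write $D_ST(\mathbf x)=T(\mathbf x)-T(\mathbf x^{-S})$ and $D_i=D_{\{i\}}$, and let
$$b_i(\mathbf x)=\max_{|U|\le1,\ i\notin U}|D_iT(\mathbf x^{-U})|,\qquad a_{ij}(\mathbf x)=\max_{|U|\le2,\ i,j\notin U}|D_iD_jT(\mathbf x^{-U})|.$$

**Definition.** $T$ is *$L$-stable* if $b_i(\mathbf x)\le L$ and $\sum_{j\ne i}a_{ij}(\mathbf x)\le L$ for all $i$ and all $\mathbf x$ in the support of $\pi$. Its *effective dimension* is
$$v=\log E_\pi\exp(\mathcal E/L^2)\le n,\qquad\text{where }\mathcal E=\sum_ib_i^2 .$$

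For disjoint sets $S,S'$ of size at most two, telescoping gives
$$|D_ST|\le\sum_{i\in S}b_i\le 2L,\qquad |D_SD_{S'}T|\le\sum_{i\in S,\,j\in S'}a_{ij}.\tag{1}$$

Sums $\sum_if_i(x_i)$ with $|f_i|\le L$ are $L$-stable. So are sums $\sum_{i<j}h_{ij}(x_i,x_j)$ with $\max_i\sum_j\|h_{ij}\|_\infty\le L$, which include normalised bounded U-statistics of order two and edge counts in fixed graphs of bounded degree. The case of $CMI$ is treated in Section 5.

## 3 Resampling scenarios

### 3.1 Annealed resampling

In each scenario there is a finite space $\Omega$ with a law $\mu$, a map $\omega\mapsto\mathbf x(\omega)$, and an observed state $\omega^\circ$ with $\mathbf x(\omega^\circ)=\mathbf X$. Under $H_0$ the state $\omega^\circ$ has law $\mu$ given $\mathcal F$. Unless stated otherwise, $\omega=\mathbf x$ and $\mu=\pi$.

Let $\Psi(\theta)=E_\mu e^{\theta T}$ and $\mu_\theta=e^{\theta T}\mu/\Psi(\theta)$. Let $P_\theta$ be any Markov kernel that is reversible with respect to $\mu_\theta$.

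Fix $\lambda\ge0$ and integers $m,B\ge1$. Put $\theta_j=j\lambda/m$ for $j=0,\dots,m$, and $N=(m+1)(B+1)$. A *path* $\omega_0,\dots,\omega_N$ consists of stages $j=0,\dots,m$. Stage $j$ has $B+1$ steps, all made with $P_{\theta_j}$, and its $B$ interior indices form the set
$$\mathcal I_j=\{k:\ j(B+1)<k<(j+1)(B+1)\}.$$
For a path we write $T_k=T(\mathbf x(\omega_k))$ and
$$\hat\Psi_j=\exp\Big(\frac\lambda m\sum_{i=1}^jT_{i(B+1)}\Big).\tag{2}$$

**Algorithm 1.**

1. Draw a pilot path forwards from a fresh $\omega_0\sim\mu$, and call its values (2) $\tilde\Psi_j$. For real $t$, let $j(t)$ be the smallest $j$ that minimises $\tilde\Psi_je^{-\theta_jt}$.
2. Choose $k^*$ uniformly from $\mathcal I_{j(T_{obs})}$ and set $\omega_{k^*}=\omega^\circ$. Complete this to a path by running independently backwards and forwards, using for each step the kernel of its stage.
3. On this path put $u_k=B^{-1}\hat\Psi_je^{-\theta_jT_k}\,\mathbb I(j(T_k)=j)$ for $k\in\mathcal I_j$, and $u_k=0$ for the other indices. Return
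$$\hat p=\min\Big\{1,\ \sum_ku_k\,\mathbb I(T_k\ge T_{obs})\Big\}.$$

For $\lambda=0$ this is the serial p-value of [13].

#### 3.1.1 Validity of p-values

**Theorem 1.** *Let $T$, $\lambda$, $m$, $B$ and the reversible kernels be arbitrary, and let them depend on the data only through $\mathcal F$. If $H_0$ holds, then $P(\hat p\le a\mid\mathcal F)\le a$ for all $a\in(0,1)$.*

*Proof.* Condition on $\mathcal F$ and on the pilot path, which is independent of $\omega^\circ$ given $\mathcal F$. Let $Q$ be the law of a path drawn forwards from $\omega_0\sim\mu$. Let $Q_k$ be the law of a path grown in both directions from $\omega_k\sim\mu$. Reversibility means that
$$\mu(\omega_l)P_\theta(\omega_l,\omega_{l-1})=e^{-\theta(T_l-T_{l-1})}\mu(\omega_{l-1})P_\theta(\omega_{l-1},\omega_l).$$
Apply this for $l=k,\dots,1$ and sum the exponents by parts. For $k\in\mathcal I_j$ this gives $dQ_k/dQ=\hat\Psi_je^{-\theta_jT_k}$.

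Hence the probability of obtaining a given path together with $k^*=k$ is $u_k$ times the $Q$-probability of that path. Therefore
$$P(\hat p\le a)=E_Q\sum_ku_k\,\mathbb I\Big(\sum_lu_l\,\mathbb I(T_l\ge T_k)\le a\Big).$$
As in [10], the sum under the expectation never exceeds $a$. Indeed, among the indices for which the outer indicator equals one, take $k$ with the smallest $T_k$. The sum is then at most $\sum_lu_l\mathbb I(T_l\ge T_k)\le a$. ∎

#### 3.1.2 Elementary moves

From now on $P_\theta$ consists of $R$ *moves*. A move selects a set $S$ of at most two observations and proposes a vector $\mathbf x'$ that agrees with $\mathbf x$ outside $S$. The proposal is accepted with probability
$$\exp\Big(\theta\big[\min\{T(\mathbf x),\,T(\mathbf x'),\,T(\mathbf x^{-S})-2L\}-T(\mathbf x)\big]\Big).\tag{3}$$
Given the selection, each proposal below is reversible with respect to $\mu$ and leaves $S$ unchanged. The minimum in (3) is symmetric in $\mathbf x$ and $\mathbf x'$. Thus the move is $\mu_\theta$-reversible, and Theorem 1 applies whether or not $T$ is stable.

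If $T$ is $L$-stable, then by (1) the probability (3) equals
$$\rho_S(\mathbf x)=\exp\big(-\theta(D_ST(\mathbf x)+2L)\big)\in[e^{-4\theta L},1].\tag{4}$$
This does not depend on the proposed values. For that reason conditions on deleting observations are enough.

### 3.2 Conditional Permutation scenario

#### 3.2.1 Swap version

Choose $i$ uniformly from $\{1,\dots,n\}$ and $j$ uniformly from the stratum of $i$. Put $S=\{i,j\}$, and with probability $1/2$ propose to exchange $x_i$ and $x_j$.

**Lemma 2.** *There is a universal $c_0\in(0,1/32]$ with the following property. If $T$ is $L$-stable and $0\le\theta L\le c_0$, then the swap move has spectral gap at least $1/(4n)$. After $R$ moves from any state, the total variation distance to $\pi_\theta$ is at most $(en)^ne^{-R/(4n)}$.*

#### 3.2.2 Network version

Lemma 2 requires about $n^2\log n$ moves. The next version needs a nearly linear number.

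Fix $\eta\in(0,1/3]$. In each stratum with $n(z)\ge2$, draw a sequence of $2\lceil Cn(z)\log(n/\eta)\rceil$ independent uniform pairs of distinct positions, called *switches*. Let $M$ be the total number of switches. For $\omega\in\Omega=\{0,1\}^M$, let $g(\omega)$ be the permutation that goes through the switches in order and exchanges the contents of switch $e$ when $\omega_e=1$.

Let $\mu$ be uniform on $\Omega$. Draw $\omega^\circ\sim\mu$ and put
$$\mathbf h=g(\omega^\circ)^{-1}\mathbf X,\qquad\mathbf x(\omega)=g(\omega)\mathbf h .$$
Under $H_0$, given $\mathcal F$, the vector $\mathbf h$ has law $\pi$ and is independent of $\omega^\circ$ and the switches. We may therefore add $\mathbf h$ and the switches to $\mathcal F$, and $\omega^\circ$ still has law $\mu$.

Let $S_e(\omega)$ be the set of final positions of the two items that pass through switch $e$. This set does not depend on $\omega_e$, and flipping $\omega_e$ exchanges the entries of $\mathbf x(\omega)$ in these two positions. A move chooses $e$ uniformly, puts $S=S_e(\omega)$ and proposes a fresh value of $\omega_e$.

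**Lemma 3.** *With probability at least $1-\eta$ over the switches, both of the following hold.*

*(i) For every $\mathbf h$, the law of $\mathbf x(\omega)$ under $\mu$ has a density with respect to $\pi$ with values in $[1-\eta,1+\eta]$.*

*(ii) For every $\omega$, each position belongs to at most $\kappa=\lceil C\log(n/\eta)\rceil$ of the sets $S_e(\omega)$.*

### 3.3 Conditional Randomisation scenario

A move chooses $e\in\{1,\dots,n\}$ uniformly, puts $S_e=\{e\}$ and proposes $x_e'\sim P_{X|Z=Z_e}$. This has the same form as the network version, with $M=n$ and $\kappa=1$, so one lemma covers both.

**Lemma 4.** *Consider CR, or a network that satisfies Lemma 3(ii). If $T$ is $L$-stable and $0\le\theta\kappa L\le1/32$, then the move has spectral gap at least $1/(2M)$. After $R$ moves from any state, the total variation distance to $\mu_\theta$ is at most $Me^{-R/(2M)}$.*

Lemmas 2–4 are proved in the Appendix.

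## 4 Accuracy of p-values for the considered schemes

In the main result, $\alpha$ is the smallest p-value of interest and $s$ is a tolerance on the scale of $T$.

**Theorem 5.** *There is a universal $C$ with the following property. Let $T$ be $L$-stable with effective dimension at most $v$. Let $0<\alpha\le1/e$, $0<\varepsilon<1/2$, $\ell=\log(1/\alpha)$ and $s\ge CL\ell$. Put*
$$\lambda=\ell/s,\qquad A=1+\lambda^2L^2(v+\ell),\qquad m=B=\lceil CA/\varepsilon^3\rceil,$$
*and run Algorithm 1 in one of three ways:*

- *under CR, with $R=\lceil Cn\log(nA/\varepsilon)\rceil$;*
- *under CP in the swap version, with $R=\lceil Cn^2\log(nA/\varepsilon)\rceil$;*
- *under CP in the network version, with $\eta$ a small universal multiple of $\varepsilon$ and $R=\lceil Cn\log^2(nA/\varepsilon)\rceil$, provided that $s\ge CL\ell\log(n/\varepsilon)$.*

*Then for every sample, with probability at least $1-\varepsilon$ over the randomness of the algorithm,*
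$$|\hat p-p(T_{obs})|\le\varepsilon\,p\big(\min\{T_{obs},\,q_\alpha-s\}\big)\tag{5}$$
*and*
$$|\hat p-p(T_{obs})|\le\varepsilon\,\big(p(T_{obs}-s)+\alpha\big).\tag{6}$$

By (5), the relative error is at most $\varepsilon$ whenever $T_{obs}\le q_\alpha-s$. The algorithm makes $O(A^2R/\varepsilon^6)$ evaluations of $T$. One may always take $v=n$, so this number is polynomial in $n$, $\ell$ and $1/\varepsilon$. If also $s\ge\varepsilon L\sqrt v$, then $A=O(\ell^2/\varepsilon^2)$, and in the first and third cases the number is nearly linear in $n$.

The key to the proof is that Chernoff's bound is almost attained by stable statistics. Define the nonincreasing function
$$H(t)=\min_{0\le j\le m}\Psi(\theta_j)e^{-\theta_jt}.$$

**Lemma 6.** *Let $\mu=\pi$ be the CP or CR law, let $T$ be $L$-stable, and let $0<\lambda L\le c_0$.*

*(i) For $0\le\theta\le\lambda$ we have $\mathrm{Var}_{\pi_\theta}(T)\le V:=64L^2v$.*

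*(ii) If $m\ge2\lambda\sqrt V$ and $\pi_\lambda(T\ge t)\ge1/2$, then*
$$H(t)\le C\,p(t)\Big[1+\lambda^2L^2\Big(v+\log\frac1{p(t)}\Big)\Big].$$

*(iii) If $\pi_\lambda(T\ge t)<1/2$, then $H(t+s)\le2e^{-\lambda s}$ and $p(t+s)<e^{-\lambda s}$ for all $s>0$.*

*Proof.* Let $\mathbf x\sim\pi_\theta$, and let $\mathbf x'$ result from one swap move or CR move with selected set $S$. Let $f$ be a $\gamma$-Lipschitz function. Suppose that a move can change $f(T)$ only when both $\mathbf x$ and $\mathbf x'$ lie in a set $W$.

By Lemmas 2 and 4, $\mathrm{Var}_{\pi_\theta}f(T)\le2n\,E[f(T(\mathbf x))-f(T(\mathbf x'))]^2$. Moreover,
$$(T(\mathbf x)-T(\mathbf x'))^2\le2(D_ST(\mathbf x))^2+2(D_ST(\mathbf x'))^2,\qquad (D_ST)^2\le2\sum_{i\in S}b_i^2 .$$
The triples $(\mathbf x,S,\mathbf x')$ and $(\mathbf x',S,\mathbf x)$ have the same law, and $P(i\in S\mid\mathbf x)\le2/n$. Hence
$$\mathrm{Var}_{\pi_\theta}f(T)\le32\gamma^2E_{\pi_\theta}[\mathcal E\,\mathbb I_W].\tag{7}$$

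(i) Let $V_0$ be the largest variance of $T$ for $\theta\in[0,\lambda]$. Then
$$D_{KL}(\pi_\theta\|\pi)=\int_0^\theta r\,\mathrm{Var}_{\pi_r}(T)\,dr\le\lambda^2V_0/2 .$$
The variational formula for the divergence gives $E_{\pi_\theta}\mathcal E\le L^2(v+\lambda^2V_0/2)$. By (7), $V_0\le32L^2v+16\lambda^2L^2V_0$, and (i) follows.

(ii) Let $j$ be the first index with $\pi_{\theta_j}(T\ge t)\ge1/2$. If $j=0$, then $H(t)\le1\le2p(t)$.

Otherwise, (i) gives $D_{KL}(\pi_{\theta_{j-1}}\|\pi_{\theta_j})\le(\lambda/m)^2V/2\le1/8$. By Pinsker's inequality, $\pi_{\theta_j}(T<t)\ge1/4$. Take
$$f(u)=\min\{1,(\lambda(u-t)-1)_+\},\qquad W=\{t\le T\le t+3/\lambda\}.$$
A move changes $T$ by at most $4L\le1/\lambda$, so (7) applies with $\gamma=\lambda$.

If $\pi_{\theta_j}(W)<1/4$, then $f(T)$ takes each of the values 0 and 1 with probability at least $1/4$. Its variance is then at least $1/16$. Whether or not this happens,
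$$\frac1{512}\le E_{\pi_{\theta_j}}[(1+\lambda^2\mathcal E)\mathbb I_W]\le\frac{e^{\theta_jt+3}}{\Psi(\theta_j)}\,E_\pi[(1+\lambda^2\mathcal E)\,\mathbb I(T\ge t)].$$
Jensen's inequality gives $E_\pi[\mathcal E\mid T\ge t]\le L^2(v+\log(1/p(t)))$. Since $H(t)\le\Psi(\theta_j)e^{-\theta_jt}$, this proves (ii).

(iii) The assumption gives $E_\pi[e^{\lambda T};T\ge t]<E_\pi[e^{\lambda T};T<t]\le e^{\lambda t}$. Thus $\Psi(\lambda)\le2e^{\lambda t}$ and $p(t+s)e^{\lambda(t+s)}<e^{\lambda t}$. ∎

*Proof of Theorem 5.* We first treat the case $\mu=\pi$. Let $\eta$ be a small universal multiple of $\varepsilon$. Let $\bar p$ be the smaller of the two quantities multiplying $\varepsilon$ in (5) and (6), so that $p(T_{obs})\le\bar p$. We claim that
$$H(T_{obs})\le CA\bar p.\tag{8}$$

Take $t=\min\{T_{obs},q_\alpha-s\}$. Then $p(t+s)\ge\alpha=e^{-\lambda s}$, which excludes case (iii) of Lemma 6. As $p(t)\ge\alpha$, case (ii) gives $H(T_{obs})\le H(t)\le CA\,p(t)$.

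Now take $t=T_{obs}-s$. In case (iii), $H(T_{obs})\le2\alpha$. In case (ii), the inequality $u\log(1/u)\le(u+\alpha)\ell$, valid for $0<u\le1$, gives $H(T_{obs})\le CA(p(t)+\alpha)$. This proves (8).

By Lemmas 2 and 4, each $P_{\theta_j}(\omega,\cdot)$ is within $\eta/N$ of $\mu_{\theta_j}$ in total variation. At the cost of an event of probability $2\eta$, we may assume that every step of both paths is an independent exact draw. Given the pilot path and $k^*$, the points other than $\omega_{k^*}$ are then independent. Those in $\mathcal I_j$ have law $\mu_{\theta_j}$. The point $\omega_{i(B+1)}$ has law $\mu_{\theta_{i-1}}$ or $\mu_{\theta_i}$, according to the direction from which it is reached.

We have $\log\Psi(\theta_j)=\int_0^{\theta_j}E_{\mu_\theta}T\,d\theta$, and the integrand is nondecreasing with derivative at most $V$. The mean of $\log\hat\Psi_j$ is a Riemann sum for this integral, so its error is at most $\lambda^2V/m$. The variance of $\log\hat\Psi_m$ is also at most $\lambda^2V/m$. Since $\lambda^2V\le64A$, Kolmogorov's maximal inequality shows that, with probability at least $1-2\eta$,
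$$e^{-\eta}\le\hat\Psi_j/\Psi(\theta_j)\le e^{\eta}\quad\text{and}\quad e^{-\eta}\le\tilde\Psi_j/\Psi(\theta_j)\le e^{\eta}\qquad\text{for all }j.\tag{9}$$

Fix a pilot path that satisfies (9), and define
$$f_j(t)=\Psi(\theta_j)e^{-\theta_jt}\,\mathbb I\big(j(t)=j,\ t\ge T_{obs}\big).$$
The choice of $j(t)$ gives $0\le f_j\le e^{2\eta}H(T_{obs})\le2H(T_{obs})$. Also $\sum_jE_{\mu_{\theta_j}}f_j(T)=p(T_{obs})$.

Put $\Sigma=B^{-1}\sum_j\sum_{k\in\mathcal I_j}f_j(T_k)$. Replacing $\omega_{k^*}$ by a fresh draw from the law of its stage changes $\Sigma$ by at most $2H(T_{obs})/B$. After this replacement, $\Sigma$ has mean $p(T_{obs})$ and variance at most $2H(T_{obs})p(T_{obs})/B$.

By (8), Chebyshev's inequality and the choice of $B$, we get $|\Sigma-p(T_{obs})|\le2\eta\bar p$ with probability at least $1-\eta$. On the event (9), the sum that defines $\hat p$ is within a factor $e^{\eta}$ of $\Sigma$. Truncation at 1 cannot increase the error. This proves (5) and (6).

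In the network version, work on the event of Lemma 3. Then Lemma 4 applies, because $\lambda\kappa L\le1/32$. By Lemma 3(i), passing from $\pi$ to $\mu$ changes $\Psi$, $H$ and all tail probabilities by factors in $[1-\eta,1+\eta]$, and at most doubles the tilted variances. The same argument applies with other constants. ∎

**Corollary 7.** *Under the assumptions of Theorem 5, the following hold.*

*(i) Let the level $a$ satisfy $p(q_\alpha-s)\le a$. Then the test $\{\hat p\le a\}$ rejects, with probability at least $1-\varepsilon$, every sample that the exact test rejects at level $(1-\varepsilon)a$.*

*(ii) Without that condition, the test $\{\hat p\le\alpha\}$ rejects, with probability at least $1-\varepsilon$, every sample with $p(T_{obs}-s)\le(1-2\varepsilon)\alpha$.*

These follow from (5) and (6), respectively. They hold sample by sample, so they bound the power against every alternative.

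**Remark 1.** The condition in (i) asks that the exact critical values at levels $a$ and $\alpha$ be about $s$ apart. Suppose, for orientation, that the quantiles of $T$ are spaced like those of a normal law with variance $\sigma^2$, and take $\alpha=a^2$ and $s=CL\ell$. The condition then holds for $\log(1/a)$ up to a constant multiple of $\sigma^2/L^2$.

We now show that a tolerance of order $L\ell$ cannot be avoided. A *black-box test* is any randomised procedure that knows $\pi$, $L$ and $\mathbf X$, and may evaluate $T$ at adaptively chosen vectors and subsamples.

**Theorem 8.** *Let $\alpha$ be below a universal constant, $\ell=\log(1/\alpha)$ and $n\ge5\ell$. For each of CP and CR there is a resampling law $\pi$ with the following property. Suppose that, for every $L$-stable $T$, a black-box test*

- *has rejection probability at most $\alpha$ when $\mathbf X\sim\pi$, and*
- *rejects with probability at least $1/2$ whenever $p(T_{obs}-L\ell/100)\le\alpha/2$.*

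*Then it makes at least $\alpha^{-2/5}$ evaluations of $T$ in the worst case.*

The proof is in the Appendix. Together with Corollary 7(ii), it shows that the smallest shift attainable with a cost polynomial in $n$ and $\ell$ has order $L\log(1/\alpha)$, for both schemes.

## 5 Application to $\widehat{CMI}$

Let $X,Y,Z$ take $I\ge2$, $J\ge2$ and $K$ values, and let $T=n\,\widehat{CMI}$. The alphabet sizes may depend on $n$ in any way, and cells may be empty.

**Theorem 9.** *Under CP and CR, the statistic $T$ has an extension to subsamples that is $L$-stable with $L=9+\log n$ and $v\le\min\{n,4IJK\}$. Consequently, for $\alpha$, $\ell$ and $\varepsilon$ as in Theorem 5, and for every table, there is a valid p-value that satisfies (5) and (6) with probability at least $1-\varepsilon$, in each of the following cases.*

*(i) The tolerance is $s=C\ell\log n$, and the cost is polynomial in $n$, $\ell$ and $1/\varepsilon$.*

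*(ii) The tolerance is $s=\varepsilon\sqrt{\min\{n,IJK\}}+C\ell\log^2(n/\varepsilon)$, and the expected number of arithmetic operations and random draws is*
$$O\big(n\,\varepsilon^{-10}\,\ell^4\log^7(n\ell/\varepsilon)\big).$$

The proof is in the Appendix. For scale, the chi-square reference law for $2T$ has standard deviation $\sqrt{2(I-1)(J-1)K}\ge\sqrt{IJK/2}$.

**Remark 2.** Estimating the degrees of freedom gives no comparable guarantee, even when $n/(IJK)=1$. Take $K$ strata, each a $2\times2$ table with all margins equal to 2. Under CP, $2T$ is $8\log2$ times a $\mathrm{Bin}(K,1/3)$ variable. Its variance exceeds that of the chi-square law with the same mean by the factor $(8\log 2)/3\approx1.85$.

As $K\to\infty$, the conditional level of the adjusted test, with the mean known exactly, tends to $1-\Phi(z_\alpha/\sqrt{(8\log2)/3})$. Here $z_\alpha$ is the upper normal quantile. This limit is about $0.11$ for $\alpha=0.05$, and about $2\cdot10^{-4}$ for $\alpha=10^{-6}$.

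The conclusions and their limits are as follows.

- The p-value $\hat p$ is valid under CP and CR for any statistic and any tuning. A poor choice of $\lambda$, $L$ or $R$ can cost power, but cannot affect the level.
- For stable statistics, the cost $1/\alpha$ is replaced by a polynomial in $n$ and $\log(1/\alpha)$, with a tolerance of optimal order over that class. We do not claim optimality for $CMI$ alone.
- The guarantee for $CMI$ holds for all tables. It is informative when $s$ is small compared with the spread of the null quantiles, and so it concerns large tables rather than fixed small ones.
- The constants and the powers of logarithms are not optimised, and we report no numerical experiments.

## Appendix

We prove Lemmas 2–4 and then Theorems 8 and 9.

**Proof of Lemma 2.** We use a Bochner-type argument with a reduction to three particles, in the manner of [14, 15]. The chain on rearrangements is a projection of the corresponding chain on stratum-preserving permutations, so it suffices to bound the gap of the latter.

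Identify a transposition $\tau$ within a stratum with the pair that it moves, and let $n_\tau$ be the size of that stratum. Write $\nabla_\tau f$ for the change of $f$ under $\tau$. Put $\delta=\theta L$, $c_\tau=e^{-\theta D_\tau T}=1+O(\delta)$ and
$$\mathcal Lf=\sum_\tau n_\tau^{-1}c_\tau\nabla_\tau f,\qquad\mathcal D=\sum_\tau n_\tau^{-1}E(\nabla_\tau f)^2 .$$
All expectations are under the tilted law. By (4), the transition operator is $\mathrm{Id}+e^{-2\delta}\mathcal L/n$. Reversibility gives $-E[f\mathcal Lf]=(\frac12+O(\delta))\mathcal D$. We bound from below
$$E(\mathcal Lf)^2=\sum_{\tau,\tau'}(n_\tau n_{\tau'})^{-1}E[c_\tau c_{\tau'}\nabla_\tau f\,\nabla_{\tau'}f].$$

*Disjoint pairs.* Put $r=e^{-\theta D_{\tau\cup\tau'}T}$. The product $e^{\theta T}r$ is constant on each four-point orbit of $\tau$ and $\tau'$. The sum of $\nabla_\tau f\,\nabla_{\tau'}f$ over such an orbit equals $(\nabla_\tau\nabla_{\tau'}f)^2$. Hence $E[r\,\nabla_\tau f\,\nabla_{\tau'}f]\ge0$.

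Since $D_\tau+D_{\tau'}-D_{\tau\cup\tau'}=D_\tau D_{\tau'}$, inequality (1) gives $|c_\tau c_{\tau'}-r|\le C\theta\sum_{i\in\tau,j\in\tau'}a_{ij}$. For fixed $\tau$, summing over the disjoint $\tau'$,
$$\sum_{\tau'}n_{\tau'}^{-1}\sum_{i\in\tau,\,j\in\tau'}a_{ij}\le2L .$$
By $|ab|\le(a^2+b^2)/2$, the disjoint pairs contribute at least $-C\delta\mathcal D$.

*Overlapping pairs.* Two distinct overlapping transpositions determine a triple of positions. The three transpositions of a triple make each of their six-point orbits into the graph $K_{3,3}$, whose Laplacian has eigenvalues $0$, $3$ and $6$. Summing over an orbit, we get
$$\sum_{\rm orbit}\sum_{\tau\ne\tau'}\nabla_\tau f\,\nabla_{\tau'}f=\sum_{\rm orbit}\Big[\Big(\sum_\tau\nabla_\tau f\Big)^2-\sum_\tau(\nabla_\tau f)^2\Big]\ge\frac12\sum_{\rm orbit}\sum_\tau(\nabla_\tau f)^2 .$$
The weights $e^{\theta T}c_\tau c_{\tau'}$ are constant on the orbit up to a factor $1+O(\delta)$. Thus the triple contributes at least $(\frac12-C\delta)n_\tau^{-2}E(\nabla_\tau f)^2$ for each of its transpositions. Every $\tau$ lies in $n_\tau-2$ triples, and the term $\tau'=\tau$ adds at least $(1-C\delta)n_\tau^{-2}E(\nabla_\tau f)^2$.

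Altogether, for small $c_0$,
$$E(\mathcal Lf)^2\ge(\tfrac12-C\delta)\mathcal D\ge-\tfrac12E[f\mathcal Lf].$$
Applying this to eigenfunctions shows that $-\mathcal L$ has gap at least $1/2$. Hence the move has gap at least $1/(4n)$. The chain is lazy, and every state has probability at least $e^{-4\delta n}/n!\ge(en)^{-n}$. The bound in total variation follows [16, Ch. 12]. ∎

**Proof of Lemma 3.** Random switching networks were studied by Czumaj [17]. We give a direct proof of the form needed here.

(i) Consider a stratum of size $k$ with $2r$ switches. For a law $\nu$ on the symmetric group $S_k$, put $\chi(\nu)^2=k!\sum_g\nu(g)^2-1$. Let $\nu_1,\nu_2$ be the laws produced by the two halves of the network. By the Cauchy–Schwarz inequality, the density of their convolution differs from 1 by at most $\chi(\nu_1)\chi(\nu_2)$ at every point.

Write $\nu_1=\phi_1*\dots*\phi_r$, where $\phi_e$ is uniform on the identity and one transposition. Each $\phi_e$ is symmetric and idempotent, so
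$$\sum_g\nu_1(g)^2=(\phi_1*\dots*\phi_{r-1}*\phi_r*\phi_{r-1}*\dots*\phi_1)(\mathrm{id}).$$
The mean $\bar\phi=E\phi_e$ is the lazy random transposition step. It is a class function, so it commutes with every measure. Averaging over $\phi_r,\phi_{r-1},\dots$ in turn gives $E\chi(\nu_1)^2=k!\,\bar\phi^{*r}(\mathrm{id})-1$.

Diaconis and Shahshahani [18] proved that the nontrivial eigenvalues $\beta$ of the random transposition walk, counted with multiplicity, satisfy $\sum\beta^{2w}\le Ce^{-2c}$ for $w=\frac12k\log k+ck$, $c>0$. The corresponding eigenvalue of $\bar\phi$ lies in $[0,(1+\beta)/2]$, so it is at most $\max\{3/4,|\beta|^{1/4}\}$. Hence $E\chi(\nu_1)^2\le\eta^2/(4n)$ when $r\ge Ck\log(n/\eta)$, and the same holds for $\nu_2$.

By Markov's inequality, the sum of $\chi(\nu_1)\chi(\nu_2)$ over the strata is at most $\eta/2$ with probability at least $1-\eta/2$. Multiplying the densities of the strata gives (i).

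(ii) A position lies in $S_e(\omega)$ exactly when the item that ends there passes through switch $e$. Count the routes that meet $\kappa$ switches in succession, allowing either exit at each switch. In a stratum of size $k$ their expected number is at most
$$k\binom{2r}{\kappa}(4/k)^\kappa\le k\,2^{-\kappa},$$
provided that $\kappa\ge44r/k$. Summing over the strata gives a failure probability of at most $n2^{-\kappa}\le\eta/2$. ∎

**Proof of Lemma 4.** We use path coupling [19]. Let $\omega,\omega'$ differ only in coordinate $f$, and let $\mathbf x,\mathbf x'$ be their images. In both chains use the same coordinate $e$, the same proposal and the same uniform variable for acceptance.

If $e=f$, the chains meet with probability at least $e^{-4\theta L}\ge1-4\theta L$. If $e\ne f$, then by (4) a new difference arises with probability at most
$$\theta\,\big|D_{S_e(\omega)}T(\mathbf x)-D_{S_e(\omega')}T(\mathbf x')\big|.\tag{10}$$
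At most $2\kappa$ sets $S_e(\omega)$ meet $S_f$, and for each of them (10) is at most $4\theta L$.

If $S_e(\omega)$ is disjoint from $S_f$, then $S_e(\omega')=S_e(\omega)$, since changing $\omega_f$ alters only the routes of the two items that end in $S_f$. As $\mathbf x$ and $\mathbf x'$ agree outside $S_f$, the quantity (10) equals
$$\theta\,\big|D_{S_e}D_{S_f}T(\mathbf x)-D_{S_e}D_{S_f}T(\mathbf x')\big|.$$
By (1) and stability, these terms sum over $e$ to at most $4\theta\kappa L$.

The expected Hamming distance after one move is therefore at most $1-(1-16\theta\kappa L)/M\le1-1/(2M)$. This contraction gives both assertions [16, Chs. 13–14]. ∎

**Proof of Theorem 8.** Let $d=\lceil\log_2(1/\alpha)/0.7\rceil$, so that $2d\le n$. Under CR take $d$ independent uniform signs. Under CP take $d$ strata of size two, each containing the values $+1$ and $-1$, and record the first value in each. The statistics below ignore all other observations. In both cases a resample is a uniform $\xi\in\{\pm1\}^d$, and we code a deleted coordinate by 0.

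For $\mathcal C\subset\{\pm1\}^d$ put
$$T_{\mathcal C}(\xi)=\sum_{c\in\mathcal C}\varphi(\langle\xi,c\rangle),\qquad\varphi(r)=\frac{L}{2d}(r-0.9d)_+^2 .$$
Call $\mathcal C$ *separated* if the Hamming distances between its points exceed $0.1d+4$. Then at most one term is nonzero among any given resample and its subsamples with at most four deletions. On $[-d,d]$ we have $|\varphi'|\le L/10$, and $\varphi'$ is $L/d$-Lipschitz. Thus $T_{\mathcal C}$ is $L$-stable for separated $\mathcal C$.

For any $\xi\in\{0,\pm1\}^d$, Chernoff's bound shows that at most $2^{0.29d}$ sign vectors $c$ satisfy $\langle\xi,c\rangle>0.9d$.

Take first $\mathcal C=\{u\}$, with observed vector $u$. Then $T_{obs}=Ld/200>L\ell/100$, so
$$p(T_{obs}-L\ell/100)\le2^{-0.71d}\le\alpha/2 .$$
The test therefore rejects with probability at least $1/2$.

Now let $u$ be uniform. Let $\Gamma$ be an independent uniformly chosen subgroup of $\{\pm1\}^d$ of order $2^{\lfloor0.4d\rfloor}$, and put $\mathcal C=u\Gamma$. Given $u$, any other fixed point belongs to $\mathcal C$ with probability at most $2^{-0.6d}$. A ball of radius $0.1d+4$ has at most $2^{0.48d}$ points for large $d$, so $\mathcal C$ is separated with probability $1-o(1)$.

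Suppose that the test always makes fewer than $\alpha^{-2/5}\le2^{0.28d}$ evaluations. Its run on $(T_{\{u\}},u)$ is independent of $\Gamma$. Each of its queries has a different answer under $T_{\mathcal C}$ with probability at most $2^{0.29d-0.6d}$. Hence, with probability at least $1/2-o(1)$, the set $\mathcal C$ is separated and the test rejects on $(T_{\mathcal C},u)$.

Given $\mathcal C$, the point $u$ is uniform on $\mathcal C$. So for some separated $\mathcal C$, the rejection probability under $\pi$ is at least $|\mathcal C|2^{-d}/4\ge2^{-0.6d}/8>\alpha$. This contradicts the assumed level. ∎

**Proof of Theorem 9.** Let $\psi(k)=k\log k$. For a subsample with counts $k(x,y,z)$ and $k(x,z)$, define
$$T=\sum_{x,y,z}\psi(k(x,y,z))-\sum_{x,z}\psi(k(x,z))-\sum_{x,y,z}k(x,y,z)\log\frac{n(y,z)}{n(z)} .$$
Here $n(y,z)$ and $n(z)$ are the fixed counts of the full sample. On a full resample this equals $n\,\widehat{CMI}$.

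We use two elementary facts:
$$0\le\log k+1-(\psi(k)-\psi(k-1))\le\frac1k\quad(k\ge1),$$
$$0\le\psi(k)-2\psi(k-1)+\psi(k-2)\le\frac{2\log2}{k-1}\quad(k\ge2).$$

Let observation $i$ lie in a cell with count $k$ and fitted count $\hat k=k(x,z)n(y,z)/n(z)$. Then $1/n\le k/\hat k\le n$. The first fact gives $|D_iT-\log(k/\hat k)|\le1/k$, and the second gives $|D_iD_jT|\le3/k$. Hence
$$b_i\le|\log(k/\hat k)|+4/k\le L .$$

Only observations $j$ in the same cell as $i$, or with the same $(x,z)$, contribute to $\sum_ja_{ij}$. If such a group has size $k'$, the corresponding sum in $T$ contributes at most $(k'-1)\,2\log2/\max\{1,k'-3\}\le6\log2$. Thus $\sum_ja_{ij}\le12\log2<9$, and $T$ is $L$-stable.

Next, $T$ is the sum over cells of the nonnegative terms $k\log(k/\hat k)-k+\hat k$. Apply the inequality $u^2\le(2+u_+)(u-1+e^{-u})$ with $u=\log(k/\hat k)$. This gives
$$\mathcal E\le2LT+32IJK,\qquad\text{so}\qquad \mathcal E/L^2\le2T/L+IJK/2 .$$

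Given its margins, a resampled table has probability
$$\prod_z\frac{\prod_xk(x,z)!\,\prod_yn(y,z)!}{n(z)!\,\prod_{x,y}k(x,y,z)!}$$
under both schemes. By Stirling's bounds this is at most $e^{-T}(e\sqrt n)^{(I+J)K}$. There are at most $(n+1)^{IJK}$ tables, so $\log E_\pi e^T\le\frac32L\cdot IJK$. Jensen's inequality now yields $v\le4IJK$.

Part (i) follows from Theorems 1 and 5, with the swap version under CP. In part (ii) use the network version under CP. We have $A=O(\varepsilon^{-2}\ell^2\log^2n)$, so the algorithm makes $O(\varepsilon^{-10}\ell^4\log^4n)\cdot R$ moves. Once $S$ is known, a move updates a bounded number of counts. Finding $S$ requires following two routes through the network, and by the proof of Lemma 3(ii) the longest route has expected length $O(\log(n/\varepsilon))$. This gives the stated cost. ∎
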